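# Optimal sizes of deterministic archives for ε-approximate Pareto sets with an unknown margin

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many solutions an archive must hold to converge to an ε-approximate Pareto set on problems for which a few solutions would suffice. The archivers considered are deterministic, use only objective vectors, and have no memory besides the archive. They must converge from every initial archive, for every generation process that visits each open subset of a compact domain without isolated points. Fix $k\ge4$ objectives and $m\ge2$, and suppose that $m$ solutions attain accuracy Θε for some unknown Θ < 1. We prove that the least sufficient capacity has order $\epsilon^{-(k-3)}$. If the problem has finitely many objective vectors and $m\ge3$, the order is $\epsilon^{-(k-4)}$ up to logarithmic factors. If Θ is known, a polylogarithmic capacity suffices. With four objectives, continuous problems thus require polynomially large archives in this model, while finite problems require only polylogarithmic ones.

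**Keywords** Multi-objective optimization · Archiving · ε-dominance · Convergence · Lower bounds

**Mathematics Subject Classification** 90C29 · 68W27 · 05D10

## 1 Introduction

Stochastic search algorithms for multi-objective optimization usually keep their result in an archive of limited size. A standard requirement is that the archive should eventually ε-dominate every feasible point. How much room does this take?

Let $k$ be the number of objectives and $N$ their range divided by ε. Laumanns et al. [7] gave archiving strategies with $O(N^{k-1})$ entries. Schütze et al. [12] proved convergence on continuous domains, assuming only that the search visits every open set. Their two strategies keep $O(N^{k-1})$ and $O(N^k)$ entries. Both work with accuracy Θε for a fixed Θ < 1. This margin is needed for their convergence proofs on continuous domains, although Θ = 1 is suggested for practice.

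These bounds do not reflect the problem at hand, whose smallest ε-Pareto set may have only two elements. Comparison with the smallest such set is well studied when the solutions are listed or accessible through an oracle [3,5,13]. In the oracle model with three objectives, a constant factor in size is possible only if ε is relaxed [13]. For bounded archives, Laumanns and Zenklusen [8] prove approximation guarantees for random search on finite spaces. Known impossibility results concern optimality at every time step [4] or the hypervolume [2]; see the survey [9]. We know of no earlier lower bound on the capacity needed for eventual ε-approximation when a constant number of solutions suffices.

In this article we determine that capacity. We consider deterministic archivers that see only objective vectors, remember only the archive, and converge from any initial archive under the assumption of [12]. For fixed $k\ge4$ and fixed $m$, the results are as follows.

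| Class of problems | Least capacity | Where |
|---|---|---|
| $m\ge1$ solutions attain accuracy ε | order $N^{k-2}$ | Example 4.5 |
| $m\ge2$ solutions attain Θε for an unknown Θ < 1 | **order $N^{k-3}$** | Theorems 3.3, 4.1 |
| the same with finitely many objective vectors, $m\ge3$ | $N^{k-4}$ up to polylogarithmic factors | Theorems 3.4, 4.4 |
| $m$ solutions attain Θε for a known, fixed Θ < 1 | at most polylogarithmic in $N$ | Theorem 3.4 |

The first line is elementary, since without a margin the good solutions may never be generated. The second line is the main result. There, suitable solutions are generated infinitely often and two of them would be enough, yet every archiver with $o(N^{k-3})$ entries fails on some problem. The second and third lines together show that passing from finite to continuous problems, the subject of [12], costs a factor $N$ up to logarithms.

Several tools come from earlier work. We use the boxes of [7,10], nested grids as in [8], and the bi-objective greedy rule of [5,13]. Making an algorithm order-invariant by Ramsey's theorem goes back to Yao [14]. The model resembles learning in the limit with bounded example memory [6].

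Section 2 fixes the model, Section 3 gives the archivers, and Section 4 proves the lower bounds.

## 2 Background

We minimize a continuous map $F:Q\to\mathbb R^k$, where $Q\subset\mathbb R^n$ is compact and has no isolated points. Solutions are identified with their objective vectors, and $Y:=F(Q)$. After scaling we assume
$$\epsilon=(1,\dots,1),\qquad Y\subset[0,N)^k,\qquad N=2^L\ge4 .$$
Throughout, $k\ge4$, and constants in $O(\cdot)$ depend only on $k$. Inequalities and floors of vectors are componentwise.

**Definition 2.1** A vector $a$ *covers $y$ with margin* $\eta\ge0$ if $a_i-1+\eta\le y_i$ for all $i$. For $\eta=0$ we say that $a$ *covers* $y$. It *ε-dominates* $y$ if it covers $y$ and $a-\epsilon\ne y$. A set $A\subset Y$ is an *ε-approximate Pareto set* if every $y\in Y$ is ε-dominated by a member of $A$.

Our archivers achieve covering with positive margin, and our lower bounds rule out even covering.

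**Algorithm 1** Generic search

```
choose an initial archive A_0
for l = 1, 2, ... do
    generate a finite population P_l
    A_l := ArchiveUpdate(P_l, A_{l-1})
```

As in [12], the only assumption on the generation process is:

$$\text{every ball centered in }Q\text{ is visited with probability one.}\tag{1}$$

Call a sequence of finite sets $P_l\subset Y$ *recurrent* if $\bigcup_{j\ge l}P_j$ is dense in $Y$ for every $l$. Since $Q$ has a countable base and no isolated points, (1) yields a recurrent sequence with probability one.

Conversely, every recurrent sequence in a compact set $Y$ arises in this way. Take $Q=Y\times[0,1]$, let $F$ be the projection, and draw the last coordinates independently and uniformly. We can therefore work with recurrent sequences alone.

**Definition 2.2** An *archiver of capacity $M$* is a map that assigns to a finite set $P$ and a set $A$ of at most $M$ vectors a subset $ArchiveUpdate(P,A)\subset P\cup A$ of size at most $M$. It *succeeds on $Y$* if, for every $A_0\subset Y$ with $|A_0|\le M$ and every recurrent sequence, $A_l$ is an ε-approximate Pareto set for all large $l$.

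**Definition 2.3** For $0<\Theta\le1$, let $\mathcal C_m(\Theta)$ be the class of compact sets $Y\subset[0,N)^k$ that contain at most $m$ *reference points* such that each $y\in Y$ is covered by one of them with margin $1-\Theta$. Put $\mathcal C_m=\bigcup_{\Theta<1}\mathcal C_m(\Theta)$.

By compactness, the reference points can be taken Pareto optimal. Thus $\mathcal C_m$ consists of the problems that have a Θε-Pareto set, in the sense of [12], with at most $m$ elements for some Θ < 1. An archiver may depend on $k$, $m$ and $N$.

We need one external result.

**Theorem 2.4** (Ramsey [11]) *If the $r$-element subsets of $\mathbb N$ are colored with finitely many colors, then there is an infinite set all of whose $r$-element subsets have the same color.*

## 3 The algorithms

All archivers in this section inspect $X=P\cup A$ through *queries*. A query names a region and a total order. Its answer is the first point of $X$ in the region, or *nil* if there is none. Queries may depend on earlier answers, and **the new archive is the set of all answers**. Hence the number of queries bounds the capacity. Ties are always broken lexicographically.

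The *box* of $y$ is $\lfloor y\rfloor$. We mainly use two queries:

- $First(D)$, for a set $D$ of boxes, returns a point whose box is lexicographically smallest among the boxes of $X$ in $D$.
- $Min(w,i)$, for $w\in\mathbb Z^k$, returns a point that minimizes $y_i$ subject to $\lfloor y\rfloor\le w$.

Fix a recurrent sequence in $Y$. A query is *permanent* if it is asked in all sufficiently late iterations. A box is *recurrent* if infinitely many populations meet it. The points of $Y$ in recurrent boxes are dense in $Y$. Put
$$\varphi_i(w)=\inf\{y_i: y\in Y,\ \lfloor y\rfloor\le w\},\qquad\inf\emptyset=\infty .$$

**Lemma 3.1**

(a) *If $First(D)$ is permanent, then either its answer eventually has a constant box, or it is eventually nil and $D$ contains no recurrent box.*

(b) *If $Min(w,i)$ is permanent, the $i$-th coordinate of its answer (∞ for nil) is eventually nonincreasing and tends to $\varphi_i(w)$.*

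*Proof* The previous answer belongs to $X$, so the answers to a permanent query eventually never get worse. There are finitely many boxes, which gives (a). The region in (b) is the open set $\{y:y_j<w_j+1\ \forall j\}$. Each point of $Y$ in it is therefore approximated, arbitrarily late, by generated points of the region. □

Now let $Y\in\mathcal C_m(1)$. For a reference point $q$, we call $\lfloor q_i\rfloor-1$ a *critical value* of coordinate $i$. The *slab* $(i,v)$ consists of the boxes $b$ with $b_i=v$. It is *critical* if $v$ is a critical value of coordinate $i$. There are at most $km$ critical slabs. If $q$ covers $y$, then $\lfloor y_i\rfloor\ge\lfloor q_i\rfloor-1$, so
$$\lfloor y_i\rfloor\ge\lfloor q_i\rfloor\quad\text{unless }\lfloor y_i\rfloor\text{ is a critical value of coordinate }i.\tag{2}$$

Let $E=\{2^j-1:0\le j\le L\}^k$ and $R=m|E|$. For boxes $b\ge g$, the *class* of $b$ over $g$ is the largest $e\in E$ with $e\le b-g$. It satisfies $b-g\le2e$. Hence, if $b$ and $b'$ both have class $e$ over $g$, then
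$$g\le b-e\le g+e\le b'.\tag{3}$$

The main archiver has two stages. The first reduces the task to a number of slabs that does not depend on $N$.

**Algorithm 2** FindSlabs

```
S := ∅; no box is marked
repeat km + 1 times                                  (an epoch)
    repeat 2R times
        ask First(unmarked boxes outside the slabs of S)
        if the answer is nil, return S; else let b be its box
        for all e in E
            if Min(b - e, 1) is not nil, mark all boxes ≥ b - e
    add to S each slab containing at least R/(km)
        of the 2R boxes b found in this epoch
return S
```

An epoch adds at most $2k^2m$ slabs, because every box lies in $k$ slabs. So $|S|=O(m^2)$, and there are $O(m^2L^{2k})$ queries.

**Lemma 3.2** *Let $Y\in\mathcal C_m$, and let every update begin with Algorithm 2. Then $S$ and the set of marked boxes are eventually constant. From then on, every recurrent box is marked or lies in a slab of $S$.*

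*Proof* The course of the algorithm depends only on the boxes returned by $First$ and on which answers are nil. By Lemma 3.1 and induction over the queries, it is eventually the same in every iteration. Consider this final course.

Suppose a box $b$ found by the algorithm has class $e$ over $\lfloor q\rfloor$, for a reference point $q$. Then $q$ lies in the region of $Min(b-e,1)$, so the answer is not nil. By (3), all boxes of that class become marked. Thus at most $R$ of the boxes found lie above the box of a reference point.

By (2), every completed epoch finds at least $R$ boxes in critical slabs, and these slabs are not yet in $S$. One of them is therefore added. At most $km$ epochs can be completed, so the algorithm ends with a nil answer. Lemma 3.1(a) gives the claim. □

The second stage treats each slab of $S$. Storing one point for each minimal box of a slab could take $N^{k-2}$ entries, and we must save a factor $N$. We describe the procedure for the slab $(1,v)$; for other slabs the coordinates are permuted.

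At depth $\ell\in\{0,\dots,L\}$, partition the range $\{0,\dots,N-1\}^{k-2}$ of the box coordinates $3,\dots,k$ into cubes of side $N/2^\ell$. These cubes form a tree. Let $C^-$ and $C^+$ be the least and greatest elements of a cube $C$. To *examine* $C$ means the following.

1. Let $t^\pm$ be the floor of the second coordinate of $Min((v,N-1,C^\pm),2)$, with $t^\pm=N$ for nil. Note that $t^+\le t^-$.
2. If $t^+=t^-$, put $\mu(C)=+\infty$. Otherwise ask
$$p=Min((v,t^--1,C^+),1),\qquad r=Min((N-1,t^+,C^-),1),$$
and put $\mu(C)=p_1+1-r_1$, or $-\infty$ if $r$ is nil. Here $p$ is not nil, since $t^+<t^-$.

The *score* of $C$ is the maximum of $\mu$ over $C$ and its ancestors.

**Algorithm 3** CoverSlab

```
examine the root
for ℓ = 0, ..., L - 1
    among the examined cubes of depth ℓ, choose the
        B_ℓ := 2km · 2^{ℓ(k-3)} of lowest score (all, if fewer)
    examine all children of the chosen cubes
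```

The algorithm compares scores only with each other, so it needs no value of Θ.

**Theorem 3.3** *The archiver that runs Algorithm 2 and then Algorithm 3 for each slab of $S$ has capacity $O(m^3N^{k-3}+m^2\log^{2k}N)$. It succeeds on every $Y\in\mathcal C_m$.*

*Proof* Algorithm 3 asks at most $4(1+2^{k-2}\sum_{\ell<L}B_\ell)=O(mN^{k-3})$ queries. This gives the capacity.

Let $Y\in\mathcal C_m(\Theta)$ with Θ < 1, and consider a slab $(1,v)$ of the final set $S$. Define $t_*^\pm(C)$ and $\mu_*(C)$ like $t^\pm$ and $\mu(C)$, using the infima $\varphi_i$ in place of the coordinates of the answers. Suppose $C$ is permanently examined, that is, examined in all late iterations. By Lemma 3.1(b) and right-continuity of the floor, eventually $t^\pm=t_*^\pm$. A second application of the lemma gives $\mu(C)\to\mu_*(C)$.

*Step 1: at most $B_\ell$ cubes of depth $\ell$ have $\mu_*\le0$.* Let $t_*^+<t_*^-$, and suppose that

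- (i) for each $j\ge3$, the interval $[C_j^-,C_j^+]$ contains no critical value of coordinate $j$;
- (ii) the interval $[t_*^+,t_*^--1]$ contains no critical value of coordinate 2.

Take $y\in Y$ with $\lfloor y\rfloor\le(v,t_*^--1,C^+)$, and a reference point $q$ that covers it with margin $1-\Theta$. Since $\lfloor q_j\rfloor-1\le\lfloor y_j\rfloor$ for all $j$, conditions (i) and (ii) give $\lfloor q\rfloor\le(N-1,t_*^+,C^-)$. Hence
$$\varphi_1(N-1,t_*^+,C^-)\le q_1\le y_1+\Theta .$$
Taking the infimum over $y$ gives $\mu_*(C)\ge1-\Theta>0$.

Put $s=2^\ell$. Condition (i) fails for at most $(k-2)ms^{k-3}$ cubes. For (ii), split the cubes into at most $(k-2)s^{k-3}$ diagonals in direction $(1,\dots,1)$. If $\tilde C$ comes after $C$ on a diagonal, then $\tilde C^-\ge C^+$, so $t_*^-(\tilde C)\le t_*^+(C)$. The intervals in (ii) are therefore disjoint along a diagonal, and (ii) fails at most $m$ times on it. This proves Step 1.

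Call $C$ *essential* if $\mu_*\le0$ for $C$ and all its ancestors. Fix $\eta>0$ smaller than every positive value of $\mu_*$ in every slab of $S$.

*Step 2: every essential cube is chosen in all late iterations.* Cubes of depth $L$ have $\mu_*=\infty$, so they are not essential. For $\ell<L$ we use induction. The root and the children of essential cubes of depth less than $\ell$ are permanently examined. Thus the essential cubes of depth $\ell$ eventually have scores below $\eta$.

For any other cube of depth $\ell$, consider the first cube with $\mu_*>0$ on the path to it from the root. That cube is permanently examined, so its value $\mu$ eventually exceeds $\eta$. Hence all examined nonessential cubes of depth $\ell$ eventually have scores above $\eta$. By Step 1, all essential ones are then chosen.

*Step 3: covering.* Let $Z_l$ be the set of all $y$ for which some $a\in A_l$ satisfies
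$$y_i\ge\min\{\lfloor a_i\rfloor,\ a_i-1+\eta\}\quad\text{for all }i.$$
This set is closed, and its points are covered with positive margin. It suffices to show that, for large $l$, it contains all points of $Y$ in recurrent boxes. For marked boxes this holds by construction. By Lemma 3.2, only the slabs of $S$ remain.

Let $y\in Y$ lie in the slab $(1,v)$. By Step 2, $(\lfloor y_3\rfloor,\dots,\lfloor y_k\rfloor)$ lies in a permanently examined cube $C$ with $\mu_*(C)>\eta$.

If $\lfloor y_2\rfloor\ge t_*^-$, the answer that defines $t^-$ eventually has a box at most $\lfloor y\rfloor$. Otherwise $t_*^+\le\lfloor y_2\rfloor<t_*^-$. Then the answer $r$ eventually satisfies $\lfloor r_j\rfloor\le y_j$ for $j\ge2$, and
$$r_1-1+\eta\le\varphi_1(v,t_*^--1,C^+)\le y_1 .$$
In both cases $y\in Z_l$ from an iteration on that depends only on the slab and the cube. There are finitely many of these, which completes the proof. □

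Additional information about the problem allows smaller archives.

**Theorem 3.4**

(a) *For each Θ < 1, an archiver of capacity $O\big(m\log^{2k}\frac N{1-\Theta}\big)$ succeeds on all of $\mathcal C_m(\Theta)$.*

(b) *An archiver of capacity $O(m^3N^{k-4}\log^{4k}N)$ succeeds on all finite $Y\in\mathcal C_m$.*

*Proof* (a) Put $n=\lceil1/(1-\Theta)\rceil$ and $d=(n-1,\dots,n-1)$. Use the finer boxes $\lfloor ny\rfloor$, and define $E$ and $R$ with $\lceil\log_2(2nN)\rceil$ in place of $L$. Run the inner loop of Algorithm 2 at most $R+1$ times, with $S=\emptyset$ and with $Min(b-e+d,1)$ in place of $Min(b-e,1)$. A non-nil answer covers every $y\ge(b-e)/n$ with positive margin.

Since $n\Theta\le n-1$, every box of $Y$ lies above $\lfloor nq\rfloor-d$ for some reference point $q$. As in Lemma 3.2, (3) shows that the final course finds at most $R$ boxes. So all recurrent boxes are marked. Their closures contain $Y$, and the claim follows.

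(b) A *flat* $\Phi$ is given by prescribing $\lfloor y_n\rfloor$ for all $n$ in a set $J$ of at most three coordinates. We define a procedure $Cover(\Phi)$ whose answers, together with the earlier ones, cover $X\cap\Phi$ with positive margin.

If $|J|=3$, repeatedly ask $First$ for the boxes of $\Phi$ that are not above a box found in this call, until the answer is nil. The boxes found are pairwise incomparable, so there are at most $N^{k-4}$.

If $|J|\le2$, fix $i\ne j$ with $J\subset\{i,j\}$ and repeat these steps.

1. Ask for a point $c\in X\cap\Phi$ with least $c_i$ that no previous answer covers with positive margin. Stop if there is none.
2. For each $e\in E$, ask for a point of $X$ with least $y_j$ subject to $y_i<c_i+1$ and $\lfloor y_n\rfloor\le\lfloor c_n\rfloor-e_n$ for $n\notin\{i,j\}$.
3. For each $n\notin\{i,j\}$, call $Cover(\Phi\cap\{\lfloor y_n\rfloor=\lfloor c_n\rfloor\})$.

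Apply this to $X=Y$. Because of step 3, at most $km$ rounds of a call have $\lfloor c_n\rfloor$ critical for some $n\notin\{i,j\}$. In each other round, choose a reference point $q$ covering $c$ with positive margin. By (2), $\lfloor c\rfloor$ has a class $e$ over $\lfloor q\rfloor$ in the coordinates outside $\{i,j\}$.

Suppose a later point $c'$ of this call had the same pair $(q,e)$. The point $q$ is eligible in step 2 for $c$, so the answer $r$ satisfies $r_j\le q_j<c_j'+1$. Also $r_i<c_i+1\le c_i'+1$, and (3) gives $\lfloor r_n\rfloor\le\lfloor c_n'\rfloor$ for the other $n$. So $c'$ was already covered with positive margin, a contradiction.

Each call with $|J|\le2$ thus has at most $R+km$ rounds. Consequently $Cover(\mathbb R^k)$ asks $O(R^3(|E|+N^{k-4}))$ queries on $Y$. The archiver runs this procedure on $P\cup A$ and cuts it off at that bound.

Since $Y$ is finite, each of its points is generated infinitely often. Once the first $n$ answers permanently agree with those for $X=Y$, the next query is permanent. Its answer for $X=Y$, if not nil, is eventually generated and then kept. By induction, the archive eventually equals the set of answers for $X=Y$. □

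## 4 Bounds on the archive sizes

We now show that the exponents in Theorems 3.3 and 3.4(b) are optimal. Let $T_r$ be the set of vectors of $r$ nonnegative even integers with sum $N-2$. No member of $T_r$ covers another, and
$$|T_r|=\binom{N/2+r-2}{r-1}\ge\frac{(N/2)^{r-1}}{(r-1)!}.$$

**Theorem 4.1** *Every archiver that succeeds on all of $\mathcal C_2$ has capacity*
$$M\ge|T_{k-2}|\ge\frac{(N/2)^{k-3}}{(k-3)!}.$$

The idea is to force the archiver to spend more and more entries on small windows of the first two objectives. If it refuses to spend one more, we can erase its memory repeatedly. We then hide a good solution among others whose margins tend to zero.

Suppose that an archiver of capacity $M$ succeeds on $\mathcal C_2$, where $1\le M<|T|$ and $T=T_{k-2}$. Put $D_0=0$, $\Lambda_0=1$, and
$$K_d=1+M2^M\big((|T|+1)(\Lambda_d+1)2^{dD_d}\big)^d,$$
$$D_{d+1}=D_d+K_d+1,\qquad\Lambda_{d+1}=K_d(\Lambda_d+1).$$
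Let $D=D_{M+1}$ and $\Lambda=\Lambda_{M+1}+1$.

An *address* is a strictly increasing sequence of at most $D$ positive integers, called its *entries*. To each address we assign an interval, starting with $I_\emptyset=(0,\frac12]$. If $I_\tau=(a,a+w]$, put
$$I_{\tau n}=\big(a+\tfrac w2-w2^{-n},\ a+\tfrac w2-w2^{-n-1}\big].$$
These intervals are disjoint, move to the right as $n$ grows, and lie in the lower half of $I_\tau$. Let $u_\tau=\max I_\tau$; these numbers are pairwise distinct.

We say that $\sigma$ is *left of* $\tau$ if the two differ at a common position and $\sigma$ has the smaller entry at the first such position. In that case $u_\sigma\le\inf I_\tau<u_\tau$.

We use two kinds of vectors, *guards* and *probes*:
$$g(\sigma,\lambda)=\big(2-u_\sigma,\ 2-\tfrac\lambda{2\Lambda},\ 0,\dots,0\big),\qquad\lambda\in\{1,\dots,\Lambda\},$$
$$p(\sigma,\lambda,t)=\big(1-u_\sigma,\ 1-\tfrac\lambda{2\Lambda},\ t\big),\qquad\lambda\in\{1,\dots,\Lambda-1\},\ t\in T.$$
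We call $u_\sigma$ the *strength*, $\lambda$ the *level* and $t$ the *tag*. Three facts follow from the definitions.

- **(F1)** Every guard covers every guard with margin $\frac12$.
- **(F2)** A guard covers a probe exactly when its strength and level are at least those of the probe. If its level is larger and its strength is larger by at least $\eta$, it covers the probe with margin $\min\{\eta,1/(2\Lambda)\}$.
- **(F3)** A probe covers no probe with another tag. Since $M<|T|$, an archive that covers $p(\sigma,\lambda,t)$ for all $t$ contains a guard that covers them.

An increasing map $\psi$ on entries acts on guards and probes through their addresses.

**Lemma 4.2** *There is an infinite set $H\subset\mathbb N$ with the following property. Let $B$ be an archive of guards and probes, and let $y$ be a guard or probe, all with entries in $H$. If $\psi$ is a strictly increasing map from these entries into $H$, then*
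$$ArchiveUpdate(\{\psi y\},\psi B)=\psi\,ArchiveUpdate(\{y\},B).$$

*Proof* Let $r=D(M+1)$. For an $r$-element set $G\subset\mathbb N$, list the results of all single-point updates whose entries lie in $G$, and replace each entry by its rank in $G$. Use this table as the color of $G$. There are finitely many colors, so Theorem 2.4 gives a homogeneous set $H$.

At most $r$ entries occur in $B$ and $y$. Complete them, and also their images under $\psi$, to $r$-element sets by adding larger elements of $H$. The two sets have the same table, and $\psi$ preserves ranks. □

From now on all entries are taken from $H$. Let $\tau$ have length at most $D-D_d$, and let $J$ be a set of $\Lambda_d$ consecutive levels below $\Lambda$. The *window* $W_d(\tau,J)$ consists of the probes with level in $J$ and the guards with level in $J\cup\{\Lambda\}$ whose addresses extend $\tau$ by at most $D_d$ entries.

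The window is *free* for an archive $A$ if each member of $A$ has an address left of $\tau$ or is a guard with level below $J$. A free window is disjoint from $A$.

**Lemma 4.3** *Let $0\le d\le M+1$, and let $W=W_d(\tau,J)$ be free for $A$. Then some finite sequence of points of $A\cup W$, offered one at a time, leads from $A$ to an archive with at least $d$ points in $W$.*

*Proof* The case $d=0$ is trivial. Assume the claim for some $d\le M$, and let $W=W_{d+1}(\tau,J)$ be free for $A$. Suppose that

$$\text{no sequence from }A\cup W\text{ leads from }A\text{ to more than }d\text{ points in }W.\tag{4}$$

We construct a problem in $\mathcal C_2$ on which the archiver fails. Write $K=K_d$, and split $J$ into blocks $J_j$ of $\Lambda_d$ levels and single levels $\lambda_j$, in the order
$$J_1<\lambda_1<J_2<\lambda_2<\dots<J_K<\lambda_K .$$

*Step 1: erasing the archive.* Let $\sigma$ extend $\tau$ by at most $K+1$ entries. Then $W'=W_d(\sigma,J_j)$ is contained in $W$. Suppose the current archive was reached from $A$ using points of $A\cup W$, and $W'$ is free for it. The induction hypothesis lets us continue until the archive has $d$ points in $W'$. By (4), it then consists of exactly $d$ points of $W'$ and a subset of $A$.

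We call this a *flush into* $W'$. Members of $A$ never prevent $W'$ from being free.

*Step 2: a guard that is always discarded.* Choose $n_0$ larger than all entries of $\tau$ and $A$. For an address $\sigma=\tau n_1\dots n_{K+1}$ with $n_1>n_0$, the *staircase* of $\sigma$ is the sequence of guards
$$\rho_j(\sigma)=g(\tau n_1\dots n_j,\lambda_j)\in W,\qquad j=1,\dots,K.$$
Along the staircase, strengths decrease and levels increase.

Consider the pairs $(\sigma,B)$ in which $B$ is an archive consisting of a subset of $A$ and $d$ points of $W_d(\sigma,J_1)$. From the addresses of these $d$ points delete the prefix $\sigma$. At most $dD_d$ distinct entries remain; replace them by their ranks. The *type* of the pair consists of $B\cap A$ and the resulting description of the $d$ points.

For each point there are $|T|+1$ choices of kind and tag, $\Lambda_d+1$ choices of level, and at most $2^{dD_d}$ choices of reduced address. Hence there are at most $(K-1)/M$ types.

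Two pairs of the same type are related by a strictly increasing map that fixes the entries of $\tau$ and $A$. This map also carries one staircase to the other. Offer the staircase of $\sigma$ to $B$, and record the indices $j$ for which $\rho_j(\sigma)$ is in the resulting archive. By Lemma 4.2, this set depends only on the type. It has at most $M$ elements.

Consequently there is an index $i\in\{1,\dots,K\}$ such that, **for every pair $(\sigma,B)$, the guard $\rho_i(\sigma)$ is absent after the staircase has been offered.**

*Step 3: the run.* Fix $n_1<\dots<n_i$ above $n_0$, and put
$$\pi=\tau n_1\dots n_i,\qquad z=g(\tau n_0,\Lambda)\in W .$$
The guards $\rho_1,\dots,\rho_i$ are the same for all $\sigma$ extending $\pi$. An entry is *fresh* if it exceeds all entries used so far. Starting from $A$, repeat the following round forever.

1. Extend $\pi$ by fresh entries to $\sigma=\tau n_1\dots n_{K+1}$, and flush into $W_d(\sigma,J_1)$.
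2. Offer the staircase of $\sigma$.
3. Choose a fresh $n$, and flush into $W_d(\pi n,J_i)$.
4. Choose a fresh $n'$, and offer $p(\pi n',\min J,t)$ for all $t\in T$. Then offer $z$, all members of $A$, and all points offered so far except $\rho_1,\dots,\rho_i$.

All offered points lie in $A\cup W$. We check that the windows in items 1 and 3 are free. Apart from $z$, the members of $A$ and $\rho_1,\dots,\rho_i$, every offered point has an address that properly extends $\pi$. Such an address is left of every later fresh extension of $\pi$, and so is the address of $z$. Thus only $\rho_1,\dots,\rho_i$ could prevent a flush.

At the start of item 3, $\rho_i$ is absent by Step 2, and $\rho_1,\dots,\rho_{i-1}$ have levels below $J_i$. So this flush is possible. Afterwards none of $\rho_1,\dots,\rho_i$ is in the archive, and item 4 does not offer them. So the flush that opens the next round is possible as well. The first flush is possible because the archive is then $A$.

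*Step 4: the problem.* Let $Y$ be the closure of the set of offered points. It is compact and contains $A$. Every offered point is offered again in every later round, so the sequence is recurrent.

By (F1), $z$ covers all guards with margin $\frac12$. The probes in $A$ have strength at most $\inf I_\tau<u_{\tau n_0}$ and level below $\Lambda$, so $z$ covers them with positive margin. Every other offered probe has strength in the lower half of $I_\pi$ and level in $J_1\cup J_i$. By (F2), $\rho_i=g(\pi,\lambda_i)$ covers it with margin $\min\{|I_\pi|/2,1/(2\Lambda)\}$. These uniform margins pass to the closure. Hence $Y\in\mathcal C_2$, with reference points $z$ and $\rho_i$.

After item 3 of any round, the archive is contained in $A\cup W_d(\pi n,J_i)$. Each of its guards has an address left of $\pi n'$ or a level below $J$. By (F2) and (F3), the archive fails to cover some probe $p(\pi n',\min J,t)\in Y$. This happens in every round, so the archiver does not succeed on $Y$. Therefore (4) is false. □

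*Proof of Theorem 4.1* Apply Lemma 4.3 with $d=M+1$, the empty archive, the empty address and $J=\{1,\dots,\Lambda-1\}$. It yields an archive with more than $M$ points, a contradiction. □

The problems just constructed have infinitely many objective vectors, and Theorem 3.4(b) shows that this is unavoidable. For finite problems we use nested Condorcet cycles in three objectives, which leaves one objective fewer for the tags. The argument resembles the entanglement game of [1].

**Theorem 4.4** *Every archiver that succeeds on all finite $Y\in\mathcal C_3$ has capacity*
$$M\ge|T_{k-3}|\ge\frac{(N/2)^{k-4}}{(k-4)!}.$$

*Proof* Suppose $M<|T_{k-3}|$, and put $h=M+1$ and $\delta=3^{-h-1}$. Index the first three objectives by $\mathbb Z_3$. For a word $x\in\mathbb Z_3^h$ let
$$v_n(x)=\delta\sum_{j=1}^h\big((n-x_j)\bmod3\big)\,3^{h-j}\in[0,\tfrac13),\qquad n\in\mathbb Z_3 .$$
The probes of $x$ are the vectors $(v(x),t)$ with $t\in T_{k-3}$. For $a\in\mathbb Z_3$, the guard $g_a(x)$ has value $1-\delta/2$ in objective $a$, value $1-\delta/2+v_n(x)$ in the other two objectives $n\in\mathbb Z_3$, and zeros elsewhere. Each of these points determines its word. Guards cover each other with margin $\frac23$.

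Say that $x$ *beats $y$ at digit $a$* if $y_j=a$ and $x_j=a+1$ at the first position $j$ where the words differ. Then $v_n(x)\le v_n(y)-\delta$ for both $n\ne a$. Hence $g_a(x)$ covers the probes of $y$ with positive margin, while no guard of $y$ covers a probe of $x$.

Consider pairs $(A,x)$ in which every point of $A$ belongs to $x$ or to a word beaten by $x$. Start with $A=\emptyset$ and any $x$. Since $|A|<h$, some position is not the first difference between $x$ and any word represented in $A$. Increase the digit of $x$ at the smallest such position by one, obtaining $x'$. Then $x'$ beats every word represented in $A$. As in (F3), $A$ fails to cover some probe of $x'$.

Offer the points of $A$ and the points of $x'$ in a fixed order. This gives a new pair $(A',x')$ of the same kind. There are finitely many pairs, so the process enters a cycle. Let $Y$ be the finite set of points offered along the cycle. Started at a pair on the cycle, the run is recurrent in $Y$ and fails infinitely often.

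It remains to show $Y\in\mathcal C_3$. Let $j$ be the smallest position changed along the cycle. The words of the cycle share their first $j-1$ digits, and all three digits occur at position $j$. Choose a word $x^a$ of the cycle with digit $a+1$ there.

Let $y$ be a word represented in $Y$. If it has the common prefix, then $x^a$ beats it at digit $a=y_j$. Otherwise some word of the cycle beats it at an earlier position, at some digit $a$, and then so does $x^a$. The three guards $g_a(x^a)$ are therefore reference points for $Y$. □

**Example 4.5** Without a margin the order is $N^{k-2}$. Let
$$Y=\big([1,2]\times\{0\}^{k-1}\big)\cup\big(\{0\}\times T_{k-1}\big).$$
The point $(1,0,\dots,0)$ ε-dominates all of $Y$, but a recurrent sequence can avoid it. Starting from the empty archive, all $|T_{k-1}|$ points $(0,t)$ must then be stored.

Conversely, for $Y\in\mathcal C_m(1)$ it suffices to keep one point in each minimal box, as in [7]. By (2), a minimal box is the box of a reference point or lies in a critical slab. So there are at most $m+kmN^{k-2}$ of them. They are recurrent. Repeated $First$ queries for the boxes not above those already found, cut off at that number, therefore eventually return exactly the minimal boxes.

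**Remarks 4.6**

(a) The lower bounds use only initial archives that the archiver itself produces from the empty one. In [12], a run starts with $A_0=ArchiveUpdate(P_0,\emptyset)$. Our bounds hold under that initialization for every archiver satisfying $ArchiveUpdate(A,\emptyset)=A$ for its own archives $A$: take $P_0=A$. This includes all archivers that store mutually nondominated points and keep such a set whenever it fits. For other archivers we do need convergence from a given initial archive.

(b) The lower bounds use the full freedom of assumption (1) and allow disconnected domains. They make no claim about independent sampling from a fixed distribution, or about randomized archivers.

## 5 Conclusion and future work

For fixed $k\ge4$ and $m\ge2$, Theorems 3.3 and 4.1 show that the least capacity of an archiver that succeeds on $\mathcal C_m$ has order $N^{k-3}$. Thus, for deterministic archivers in the sense of Definition 2.2, a constant-size Θε-Pareto set with unknown Θ < 1 allows the bound $O(N^{k-1})$ of [12] to be improved by exactly two powers of $N$. Finiteness of the problem saves one more power, up to logarithms. A known margin reduces the capacity to a polylogarithm.

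We have not determined the optimal dependence on $m$. The margins in the proof of Theorem 4.1 depend on the archiver and can be extremely small, so the precise trade-off between capacity and a known margin is also of interest. Finally, it remains to be seen whether randomization, or smooth objectives on a convex domain, can lower the exponent $k-3$.
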